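\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{defin}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\card}{\operatorname{card}}

\begin{document}

\title{Short Proofs of Alternance Theorems for Chebyshev Approximation by
Continuous Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crouzeix, Sukhorukova and Ugon gave alternance conditions for uniform
approximation by continuous piecewise polynomials: a characterisation of
optimality for fixed knots, and a necessary condition at unstable knots for
free knots. We derive both from one explicit product of ramp functions. The
fixed knots theorem is obtained in full. The free knots condition is obtained
at every unstable knot of a local w-minimum, provided that the error is not
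constant on a one-sided neighbourhood of that knot. This proviso is absent from
the original statement, and an example with two linear pieces shows that the
statement is false without it.
\end{abstract}

\noindent\textbf{Keywords:} Uniform approximation, alternance, continuous
splines, unstable knots.\\
\noindent\textbf{AMS classification:} 41A15, 41A50, 90C26.

\section{Introduction}\label{sec:intro}

Let $f:[a,b]\to\R$ be continuous, let $n_0,\dots,n_p\ge1$ be integers and let
$X$ be the set of knot vectors $x$ with $a=x_0<x_1<\dots<x_{p+1}=b$. Denote by
$\Sigma(x)$ the linear space of continuous functions $\sigma$ which coincide on
each $[x_l,x_{l+1}]$ with a polynomial $\sigma_l$ of degree at most $n_l$. The
fixed knots problem is
\[
\theta(x)=\min_{\sigma\in\Sigma(x)}\|\sigma-f\|,
\qquad \|g\|=\max_{t\in[a,b]}|g(t)|,
\]
and the free knots problem is the minimisation of $\theta$ over $X$.

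For $p=0$, Chebyshev's theorem recognises the optimal polynomial by $n_0+2$
alternating extreme points of the error. Its extension to fixed knots goes back
to Rice~\cite{Rice} and Schumaker~\cite{Sch}; see
also~\cite{MP,Nur,NSSS,Su}. The free knots problem is not convex. Necessary
conditions for it were obtained in~\cite{CSU17,SU} by quasidifferential
calculus.

The most elementary treatment of the two problems known to us is that of
Crouzeix, Sukhorukova and Ugon~\cite{CSU}. Their principal results are the
fixed knots characterisation \cite[Theorem~4.1]{CSU} and a necessary condition
for local w-minimality with free knots, which they state in two forms
\cite[Theorems~5.1 and~5.2]{CSU}. The first is proved by a four-case algorithm
and a backward analysis of its run. The second requires a further case-by-case
process and the implicit function theorem.

Here a single formula replaces both procedures, and a division replaces the
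implicit function theorem. No result of the papers above is used. One
correction is unavoidable: the free knots condition can fail at a knot next to
which the error is constant. We prove it at all other unstable knots, for every
continuous $f$ and all degrees.

Section~\ref{sec:general} contains the formula. It is applied to fixed knots in
section~\ref{sec:fixed} and to free knots in section~\ref{sec:free}, which ends
with the counterexample and with an account of what is borrowed
from~\cite{CSU}.

\section{A general result}\label{sec:general}

Throughout, $x\in X$, $\sigma\in\Sigma(x)$, $e=\sigma-f$ and $M=\|e\|$. We
leave aside the trivial case $\sigma=f$, so that $M>0$. The points of
$E=\{t:|e(t)|=M\}$ are called \emph{extreme}.

For $0\le i\le k\le p+1$, let $A(i,k)$ be the number of sign changes of $e$
along $E\cap[x_i,x_k]$. In other words, it is the largest $m$ such that $e$
alternates in sign at $m+1$ increasing points of this set, and it is $0$ if the
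set is empty. It is finite because $e$ is uniformly continuous. Put
\[
D(i,k)=A(i,k)-(n_i+\dots+n_{k-1}),
\]
so that $D(i,i)=0$. We study the following alternance conditions:
\begin{align*}
&(CS) && D(i,k)\ge1 \text{ for some } i<k;\\
&(R_i) && \text{for some } k>i,\quad D(i,k)\ge1 \text{ and } D(i,l)\ge0
          \text{ whenever } i<l<k;\\
&(L_i) && \text{for some } k<i,\quad D(k,i)\ge1 \text{ and } D(l,i)\ge0
          \text{ whenever } k<l<i.
\end{align*}
The first is the condition of \cite[Theorem~4.1]{CSU}, and the others are
conditions 1 and~2 of \cite[Theorem~5.2]{CSU}.\footnote{The conditions are
written there with a number $\card J(i,k)$, which equals $A(i,k)+1$ as soon as
either is at least $2$. In condition~1 the sums are printed as ending with
$n_k$ and $n_l$. We read $n_{k-1}$ and $n_{l-1}$, in agreement with condition~2
and with \cite[Section~5.3]{CSU}; the degree $n_{p+1}$ does not exist.}
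The reflection $t\mapsto-t$ exchanges the conditions $(R)$ and $(L)$.

To a point $\xi\in(x_l,x_{l+1})$ we attach the \emph{ramp}
\[
h_\xi(t)=\xi-\min\{x_{l+1},\max\{x_l,t\}\}.
\]
It is continuous, it has the sign of $\xi-t$, it is affine on $[x_l,x_{l+1}]$
and it is constant on either side of this interval.

\begin{pro}\label{pro:main}
Let $0\le i\le p$. If $(R_i)$ fails, there is $\delta\in\Sigma(x)$ such that
\[
|e-\delta|\le M \ \text{ on } [x_i,b],\qquad
|e-\delta|<M \ \text{ on } [x_i,x_{i+1}).
\]
\end{pro}

\begin{proof}
Let $k>i$ be the first index with $D(i,k)<0$, or $k=p+1$ if there is none.
Since $(R_i)$ fails, $D(i,l)=0$ for $i\le l<k$, and $D(i,k)\le0$.

If $[x_i,x_k]$ contains no extreme point, take $\delta=0$. Otherwise let $t_0$
be its first extreme point and, as long as possible, let $t_j$ be the first
point of $(t_{j-1},x_k]$ with $e(t_j)=-e(t_{j-1})$. This gives
$t_0<\dots<t_m$. For $i\le l\le k$, the number $A(i,l)$ counts those of
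$t_1,\dots,t_m$ which lie in $(x_i,x_l]$. Hence, for $i\le l<k$, exactly
$n_l+D(i,l+1)$ of them lie in $(x_l,x_{l+1}]$.

For $1\le j\le m$, choose $\xi_j\in(t_{j-1},t_j)$ so that $[\xi_j,t_j)$
contains no knot and no zero of $e$, and set
\begin{equation}\label{eq:product}
\gamma=e(t_0)\,h_{\xi_1}h_{\xi_2}\cdots h_{\xi_m}.
\end{equation}
The piece $\gamma_l$ has degree $n_l+D(i,l+1)\le n_l$ for $i\le l<k$, and the
other pieces are constant. Thus $\gamma\in\Sigma(x)$.

Let $t\in[x_i,x_k]$ be extreme and let $j$ be the last index with $t_j\le t$.
Then $e(t)=(-1)^je(t_0)$. If $j<m$, then $t<\xi_{j+1}$, because $e$ has the
opposite sign on $[\xi_{j+1},t_{j+1})$. So the first $j$ ramps are negative at
$t$, the others are positive, and $e(t)\gamma(t)>0$. It follows that, for small
$\lambda>0$,
\begin{equation}\label{eq:strict}
|e-\lambda\gamma|<M\quad\text{on }[x_i,x_k].
\end{equation}
Indeed, $|e|<M$ on the compact part of this interval where $e\gamma\le0$, and
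on the rest $|e-\lambda\gamma|<\max\{|e|,\lambda|\gamma|\}$.

If $D(i,k)=0$, then $k=p+1$ and we take $\delta=\lambda\gamma$. If $D(i,k)<0$,
the piece $\gamma_{k-1}$ has a degree to spare. Let $w$ be $1$ on
$[a,x_{k-1}]$, $0$ on $[x_k,b]$ and affine on $[x_{k-1},x_k]$. Then
$\delta=\lambda w\gamma$ belongs to $\Sigma(x)$, and the conclusion follows
from \eqref{eq:strict} and $e-\delta=(1-w)e+w(e-\lambda\gamma)$.
\end{proof}

\section{Approximation with fixed knots}\label{sec:fixed}

The next theorem is \cite[Theorem~4.1]{CSU}, without the assumption
$\max e=-\min e$ made there. For $p=0$ it is Chebyshev's criterion.

\begin{thm}\label{thm:fixed}
A spline $\sigma\in\Sigma(x)$, $\sigma\ne f$, satisfies
$\|\sigma-f\|=\theta(x)$ if and only if $(CS)$ holds.
\end{thm}

\begin{proof}
\textbf{Sufficiency.} Suppose that $\|e-\delta\|<M$ for some
$\delta\in\Sigma(x)$. After adding a small constant, we may assume that no
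piece of $\delta$ vanishes identically. Then $\delta$ has at most
$n_i+\dots+n_{k-1}$ zeros in $[x_i,x_k]$. It has at least $A(i,k)$ zeros there,
because $e\delta>0$ on $E$. Hence $D(i,k)\le0$ for all $i<k$.

\textbf{Necessity.} If $(CS)$ fails, so does every $(R_i)$. We find, for
$i=p+1,p,\dots,0$ in turn, an element $\rho$ of $\Sigma(x)$ with $|e-\rho|<M$
on $[x_i,b]$. For $i=0$ this says that $\sigma$ is not optimal.

For $i=p+1$ take the constant $e(b)$. Suppose that $\rho$ works for $i+1$. By
continuity, $|e-\rho|<M$ on $[c,b]$ for some $c\in(x_i,x_{i+1})$. Take $\delta$
from Proposition~\ref{pro:main} and put
$\tilde\rho=(1-\varepsilon)\delta+\varepsilon\rho$. Then $|e-\tilde\rho|<M$
holds on $[c,b]$ for every $\varepsilon\in(0,1)$, by convexity, and on
$[x_i,c]$ for small $\varepsilon$, by compactness.
\end{proof}

\section{Approximation with free knots}\label{sec:free}

\subsection{Moving an unstable knot}

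Let $x_i$, $1\le i\le p$, be an extreme knot, say $e(x_i)=sM$ with
$s\in\{-1,1\}$. As in~\cite{CSU,SU}, it is called \emph{unstable} if
$s(\sigma_{i-1}-\sigma_i)'(x_i)>0$. A \emph{right descent} at $x_i$ is a spline
$\delta\in\Sigma(x)$ such that
\[
s\,\delta(x_i)>0,\qquad |e-\delta|\le M\ \text{ on }[x_i,b].
\]
A \emph{left descent} is defined in the same way with $[a,x_i]$. Up to a
positive factor and an extension by a constant, these are the functions
satisfying conditions 5--7 and 1--3, respectively, of \cite[Section~5.2]{CSU}.

\begin{pro}\label{pro:move}
Let $\delta$ be a right descent at an unstable knot $x_i$. Let $y$ be obtained
from $x$ by replacing $x_i$ with any $z<x_i$ close enough to $x_i$. Then there
is $\tau\in\Sigma(y)$ such that
\[
\|\tau-f\|\le M,\qquad \{t:|\tau(t)-f(t)|=M\}\subset E\setminus(z,x_i].
\]
\end{pro}

\begin{proof}
Changing the signs of $f,\sigma,\delta$ if necessary, assume $s=1$. Put
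\[
q=\frac{\sigma_i-\sigma_{i-1}}{\delta_i},\qquad \lambda=q(z).
\]
We have $q(x_i)=0$ and $q'(x_i)<0$. So, for $z\in(x_{i-1},x_i)$ close to $x_i$,
we have $0<\lambda<1$ and, on $[z,x_i]$, the function $q$ is strictly
decreasing, $e>0$ and $0<\lambda\delta_i\le M$. Let $\tau$ have knots $y$ and
pieces
\[
\sigma_0,\ \dots,\ \sigma_{i-1},\ \sigma_i-\lambda\delta_i,\ \dots,\
\sigma_p-\lambda\delta_p .
\]
It is continuous at $z$, since
$\sigma_i-\lambda\delta_i=\sigma_{i-1}-(\lambda-q)\delta_i$ on $[z,x_i]$, and
\[
\tau-f=\begin{cases}
e & \text{on }[a,z],\\
e-(\lambda-q)\delta_i & \text{on }(z,x_i],\\
(1-\lambda)e+\lambda(e-\delta) & \text{on }(x_i,b].
\end{cases}
\]
The middle line is a difference of two numbers of $(0,M]$, so its modulus is
less than $M$. The other two have modulus at most $M$, with equality only at
points of $E$.
\end{proof}

\subsection{The necessary condition for local w-minimality}

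The following notion comes from \cite[Section~5.2]{CSU}. We name the spline in
it because the number of extreme knots depends on the spline.

\begin{defin}
Let $\|\sigma-f\|=\theta(x)$. The pair $(x,\sigma)$ is a \emph{local w-minimum}
if $x$ has a neighbourhood $V$ in $X$ such that, for all $y\in V$, we have
$\theta(y)\ge\theta(x)$ and, in case of equality, no optimal spline of
$\Sigma(y)$ has fewer extreme knots than $\sigma$.
\end{defin}

\begin{thm}\label{thm:free}
Let $(x,\sigma)$ be a local w-minimum and let $x_i$ be an unstable knot.
\begin{enumerate}
\item If $e$ is not constant on any interval $[z,x_i]$, $z<x_i$, then there is
no right descent at $x_i$, and $(R_i)$ holds.
\item If $e$ is not constant on any interval $[x_i,z]$, $z>x_i$, then there is
no left descent at $x_i$, and $(L_i)$ holds.
\end{enumerate}
\end{thm}

\begin{proof}
By reflection it is enough to prove 1. The assumption gives points
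$z\notin E$, $z<x_i$, arbitrarily close to $x_i$. If there is a right descent,
apply Proposition~\ref{pro:move} with such a $z$. Either $\theta(y)<M$, or
$\theta(y)=M$ and $\tau$ is optimal. In the second case $z$ is not extreme for
$\tau$ and no other knot has become extreme. Both cases contradict local
w-minimality, so there is no right descent. If $(R_i)$ failed,
Proposition~\ref{pro:main} would supply one, since $|sM-\delta(x_i)|<M$ implies
$s\,\delta(x_i)>0$.
\end{proof}

The absence of descents is the conclusion of \cite[Theorem~5.1]{CSU}.
Conditions $(R_i)$ and $(L_i)$ are the conclusion of \cite[Theorem~5.2]{CSU},
where they are asserted for at least one knot. The assumptions on $e$ in 1
and~2 are automatic if $E$ has empty interior, and in particular if $f$ does
not coincide on any interval with a polynomial of degree at most $\max_l n_l$.

These assumptions serve only to choose $z\notin E$. The same proof therefore
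gives all the conclusions without them in two situations: when $x$ is a strict
local minimiser of $\theta$, and when, for $y$ near $x$, no $\tau\in\Sigma(y)$
satisfies $\|\tau-f\|\le M$ and $\{|\tau-f|=M\}\subsetneq E$.

\subsection{The assumption on the error cannot be dropped}

Take $p=1$, $n_0=n_1=1$, $x=(-2,0,3)$ and $\sigma(t)=\min\{5t,0\}$. Let $f$ be
affine between consecutive integers, with the following values:
\[
\begin{array}{c|rrrrrr}
t    & -2  & -1 & 0  & 1  & 2  & 3\\ \hline
f(t) & -10 & -6 & -1 & -1 & 1  & -1\\
e(t) & 0   & 1  & 1  & 1  & -1 & 1
\end{array}
\]

\begin{pro}
This pair $(x,\sigma)$ is a local w-minimum, even with $V=X$. Its only interior
knot $x_1$ is unstable, there is a left descent at $x_1$, and $(L_1)$ fails.
\end{pro}

\begin{proof}
Here $M=1$, and the extreme knots are $0$ and $3$. Let $y\in X$ and
$\tau\in\Sigma(y)$ satisfy $\|\tau-f\|\le1$. Then
\[
\tau(-1)\le-5,\quad \tau(0)\ge-2,\quad \tau(1)\le0,\quad \tau(2)\ge0,\quad
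\tau(3)\le0 .
\]
By the first three inequalities $\tau$ is not affine on $[-1,1]$, so
$-1<y_1<1$. The last three then force $\tau=0$ on $[y_1,3]$. Since
$f(y_1)\le-1$ and $f(3)=-1$, we get $\|\tau-f\|=1$, and both $y_1$ and $3$ are
extreme for $\tau$. This proves the first assertion, whether or not the end
points are counted as knots. Finally, $e(0)=1$ and
$(\sigma_0-\sigma_1)'(0)=5$, the constant $1$ is a left descent, and
$D(0,1)=-1$.
\end{proof}

Thus Theorems 5.1 and 5.2 of~\cite{CSU} do not hold for every continuous $f$.
The argument given there takes the displaced knot to be non-extreme, and this
fails when the knot slides along an interval of extreme points.

\subsection{Connection with existing results}

Several ingredients above are borrowed. The points $t_j$ and the step
\eqref{eq:strict} belong to the classical proof of Chebyshev's theorem. The
zero count in Theorem~\ref{thm:fixed} is de la Vall\'ee Poussin's argument, in
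the form of \cite[Section~4.1]{CSU}. The product \eqref{eq:product} is a closed
form for splines of the kind glued piece by piece in
\cite[Proposition~4.3]{CSU}. Spending a spare degree on a zero at a knot is an
idea of \cite[Section~5.3]{CSU}, and the pieces of $\tau$ in
Proposition~\ref{pro:move} are those of \cite[Section~5.2]{CSU}.

The simplification comes from three changes. First, the construction stops at
the first index with $D(i,k)<0$, and up to that index every zero can be put
immediately to the left of $t_j$. Zeros never have to be allocated between
neighbouring intervals, and the cut-off by $w$ is valid whether or not $x_k$ is
extreme. Second, convex combinations turn this one-sided construction into the
fixed knots theorem, which then needs no algorithm of its own. Third, the new
knot $z$ is chosen first and $\lambda$ is computed from it, so the continuity
equation is linear.

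The method is specific to splines which are only required to be continuous,
whereas \cite{MP,NSSS,Rice,Sch} treat smooth splines. The theorems
of~\cite{CSU17,SU} concern inf-stationarity, a different notion from
w-minimality, and are not reproved here.

Finally, \cite{CSU} asks about neutral knots, that is, extreme knots with
$\sigma_{i-1}'(x_i)=\sigma_i'(x_i)$. Instability was used above only to make
$q$ strictly decreasing just to the left of $x_i$. Since $q$ is rational and
$q(x_i)=0$, it is enough that $q$ be positive there. Hence part~1 of
Theorem~\ref{thm:free} remains true at every extreme interior knot with
$s(\sigma_i-\sigma_{i-1})>0$ just to its left, and part~2 at every extreme
interior knot with $s(\sigma_{i-1}-\sigma_i)>0$ just to its right. One of these
two sign conditions holds whenever $\sigma_i-\sigma_{i-1}$ has a zero of even
order at $x_i$.

\end{document}
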